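# Space Complexity of Order-Preserving Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimation of distribution algorithm is expected to give fitter solutions higher probabilities. We ask how much space this requirement alone costs on sparse random additive functions of $n$ variables. For a factorized distribution, the least width that reproduces the ranking of the solutions is exactly the treewidth of the function. A Bayesian network can reproduce the same ranking with $O(n)$ table cells. However, once the interaction graph has a giant component, every order-preserving network of subexponential size has expected fitness within $o(n)$ of either the mean or the optimum. For networks with $K\le n^{c}$ parents per variable, the strongest selection pressure available near the mean is $\exp(-\Theta(n/\ln K))$.

**Keywords**

Estimation of distribution algorithms, space complexity, order preservation, selection pressure, Bayesian networks, treewidth.

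## 1 Introduction

An *estimation of distribution algorithm* (EDA) draws its candidate solutions from an explicitly stored probability model. Gao and Culberson (2005) asked how large this model must be. They required it to be compact and *effective*, meaning that fitter solutions are more probable. Their lower bounds, however, rest on another hypothesis: that the model encodes the conditional independence structure of the interaction graph. Under that hypothesis, the factorized distribution algorithm (FDA) and Bayesian network-based algorithms (BNAs) both need space exponential in the treewidth.

Taken at face value, effectiveness concerns only order. Any increasing function of the fitness will do, and changing the function changes the dependencies. We ask what effectiveness itself costs, and obtain three answers for random additive functions.

1. For FDA the freedom saves nothing: the treewidth is exactly the right measure (Theorem 4.1).
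2. For BNAs, constantly many parents suffice to rank all solutions correctly (Theorem 4.2). The networks constructed are nearly uniform, and their trade-off between space and selection pressure is optimal up to a constant in the exponent (Theorem 4.4).
3. Small effective networks exist only at the two ends of the search. Every effective network of intermediate expected fitness has $2^{\Omega(n)}$ cells (Theorem 4.3 and Corollary 4.1).

The optimality in the second answer and the gap in the third hold whenever the interaction graph has a giant component. This includes all densities covered by the lower bound of Gao and Culberson for this model.

The closest earlier work is by Christie et al. (2014) and Brownlee et al. (2015). They classify functions of two and three bits by their rankings, and find that many interactions are unnecessary. Munetomo and Goldberg (1999) and Kaznatcheev et al. (2020) study which interactions affect comparisons between neighboring solutions. Approximations to a fixed Boltzmann distribution are considered by Mühlenbein and Höns (2005) and Biswal et al. (2026). We know of no earlier asymptotic bound for models constrained only by the ranking. Borrowed techniques are credited where they are used.

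Section 2 defines effective distributions. Section 3 introduces the random model and shows that its rankings are rigid. Section 4 contains the space bounds, and Section 5 concludes.

## 2 Effective Sampling Distributions

Let $f$ be a fitness function on $\{0,1\}^n$, with mean $\mu$ and maximum $f^*$.

**Definition 2.1.** *A distribution $q$ is* effective *if $f(x)\ge f(y)$ implies $q(x)\ge q(y)$. It is* strictly effective *if, in addition, $f(x)>f(y)$ implies $q(x)>q(y)$. Its* pressure *is*
$$\Pi(q)=\ln(\max q/\min q)\in[0,\infty].$$

With an infinite population, proportional, truncation, tournament and Boltzmann selection each multiply the current distribution by a nondecreasing function of $f$. Any sequence of these steps, started from the uniform distribution, therefore produces effective distributions.

**Definition 2.2.** *A* factorized distribution of width $w$ *is a product of nonnegative functions of the bags of a width-$w$ tree decomposition of some graph on the variables. A* $K$-network *is a distribution $q(x)=\prod_i q(x_i\mid x_{Pa(i)})$ in which, under some ordering, each $Pa(i)$ consists of at most $K$ predecessors of $i$.*

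A network whose largest parent set has size $K$ takes between $2^K$ and $n2^K$ table cells. The ordering, the structure and the tables may all depend on $f$.

**Example 2.1.** *Let $f$ be a sum of functions on the edges of a square grid, and suppose its values are distinct. Order the variables row by row, and let $g_i$ be the sum of the Walsh terms of $f$ whose last variable is $i$. The tables $q(x_i\mid x_{Pa(i)})=e^{\beta g_i}/(2\cosh\beta g_i)$ define a 2-network with $\ln q=\beta f+\mathrm{const}+O(\beta^2)$. For small $\beta>0$ it is strictly effective, although the grid has treewidth $\sqrt n$.*

## 3 Random Additive Functions and Their Rankings

Subsection 3.1 collects properties of the random model. Subsection 3.2 shows that a small positive effective network is almost exactly a Boltzmann distribution. Subsection 3.3 studies the dependencies that such a network must then carry.

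### 3.1 The Random Model

We use the pure random model of Gao and Culberson (2005).

**Definition 3.1.** *Fix $k\ge2$ and $\alpha>0$, and let $m=\lfloor\alpha n\rfloor$. An instance of $\mathcal F(n,m,k)$ is $f=\sum_\tau f_\tau$, where $\tau$ runs over $m$ distinct random $k$-sets of variables, called* scopes*. The $2^k$ entries of each local function $f_\tau$ are drawn independently from a fixed distribution on $[0,1]$, which we assume has a bounded density.*

From now on $f$ is such an instance, and "w.h.p." means with probability tending to 1. The letters $c$ and $C$ denote positive constants that may change from line to line. In proofs we may draw the scopes independently, since they are then distinct with probability bounded away from zero.

The *degree* of a variable is the number of scopes containing it, and a variable is *active* if its degree is positive. The *interaction graph* $G$ joins two active variables when they share a scope; its treewidth is $\omega(f)$. The *incidence graph* joins each scope to its variables. We write $\partial X$ for the set of neighbors of $X$ outside $X$.

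For $\alpha>\alpha_0:=1/(k(k-1))$, w.h.p. $G$ has a component $\Gamma$ with $(\gamma(\alpha)+o(1))n$ vertices, where $\gamma$ is positive and continuous, and all other components have size $O(\ln n)$ (Schmidt-Pruzan and Shamir, 1985; Coja-Oghlan et al., 2007).

We also use three standard consequences of the comparison with a branching process. In the incidence graph, the ball of radius $r$ about a given variable has expected size at most $C^r$. It contains a cycle with probability at most $C^r/n$. For fixed $r$, the empirical distribution of these balls converges in probability to a deterministic limit.

Part (b) of the next lemma is the hypergraph form of a result of Łuczak and McDiarmid (2001).

**Lemma 3.1.** *(a) W.h.p., for every $s\ge1$, the degrees of any $s$ variables sum to at most $Cs\ln(en/s)$.*

*(b) Let $\alpha>\alpha_0$. For each $0<\varepsilon<\gamma(\alpha)/10$ there is $\sigma(\varepsilon)\in(0,\varepsilon]$ such that, w.h.p., deleting any set of at most $\sigma(\varepsilon)n$ vertices leaves a component containing all but $\varepsilon n$ vertices of $\Gamma$.*

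*Proof.* (a) The number of scopes meeting a given $s$-set is binomial with mean at most $k\alpha s$. It exceeds $t=Cs\ln(en/s)$ with probability at most $e^{-t}$, and there are at most $(en/s)^s$ such sets.

(b) Choose $\eta>0$ with $\gamma(\alpha-2\eta)>\gamma(\alpha)-\varepsilon/4$. Fix $\lfloor(\alpha-\eta)n\rfloor$ of the scopes and first expose $\lfloor(\alpha-2\eta)n\rfloor$ of them. For constant $s$, the number of vertices in components of size at least $s$ changes by at most $2ks$ when one scope is changed. By McDiarmid's inequality it exceeds $(\gamma(\alpha)-\varepsilon/3)n$, except with exponentially small probability.

There are at most $2^{n/s}$ ways to split these components into two classes of at least $\varepsilon n/3$ vertices each. Each remaining scope crosses a given split with probability at least $\varepsilon^2/9$. For large $s$, all splits are crossed except with probability $e^{-cn}$, and then some component has at least $(\gamma(\alpha)-2\varepsilon/3)n$ vertices.

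For small $\eta'\le\eta$, a union bound shows that such a component survives the removal of any $\eta'n$ scopes. By (a), if $\sigma$ is small, any $\sigma n$ vertices meet at most $\eta' n$ scopes. □

Part (a) shows that all degrees are $O(\ln n)$, that their squares sum to $O(n)$, and that $\Omega(n)$ variables are active. For uniform $x$, McDiarmid's inequality then gives
$$\Pr_x\{|f(x)-\mu|>\varepsilon n\}\le 2e^{-c\varepsilon^2n}.\tag{1}$$
Since the average degree is bounded, any $\Omega(n)$ active variables contain an independent set of $\Omega(n)$ variables of bounded degree. Part (b) shows that, for connected $X\subseteq\Gamma$,
$$|X|>\varepsilon n\ \text{ and }\ |\Gamma\setminus X|>\varepsilon n\quad\Longrightarrow\quad|\partial X|>\sigma(\varepsilon)n.\tag{2}$$

Let $\Delta_vg$ denote the value of $g$ with $x_v=1$ minus its value with $x_v=0$. Call a nonzero integer combination of the entries a *form*. Every form $h$ satisfies
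$$\Pr\{|h|\le y\}\le Cy.\tag{3}$$
In particular, w.h.p. any two solutions that differ in an active variable differ in fitness by at least $5^{-n}$. The quantities $\Delta_vf(x)$ for active $v$, and $\Delta_u\Delta_vf(x)$ for edges $uv$ of $G$, are forms. Because degrees are $O(\ln n)$, only $n^{O(1)}$ different forms arise in this way.

### 3.2 Rigidity of the Ranking

Random subset sums are exponentially dense (Lueker, 1998). We need a version that holds simultaneously for all large sets of variables.

**Lemma 3.2.** *For each $\eta>0$ there is $c\in(0,1)$ such that w.h.p. the following holds, with $\rho=e^{-cn}$. Let $v$ be active and let $A_0$ be a set of at least $\eta n$ active variables. Then there is a subcube on which $x_v=0$, on which only non-neighbors of $v$ in $A_0$ vary, and on which the values of $f$ meet every interval of length $\rho$ in $[\mu-cn,\mu+cn]$.*

*Proof.* There are a constant $d$ and an integer $N=\Omega(n)$ such that $A_0$ always contains an independent set $A$ of $2N$ variables of degree at most $d$, avoiding $v$ and its neighbors. Once the variables outside $A$ are fixed to $z$, we have
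$$f=\mu_z+\sum_{u\in A}\pm a_u.$$
For given $A$ and $z$, the $a_u$ are independent, have bounded densities, and satisfy $|a_u|\le d/2$.

The probabilities of $|a_u|<\kappa$ and of $|\cos(ta_u)|>1-2\kappa$ tend to zero with $\kappa$, uniformly in $t\ge1/d$. Fix $\kappa$ so small that each of these events occurs for $N/2$ or more indices with probability at most $e^{-5n}$. Take a union bound over $A$, $z$ and a grid of spacing $\kappa/d$ in $[1/d,e^n]$. W.h.p., for all $A$ and $z$ and any division of $A$ into halves $A_1,A_2$,
$$\prod_{u\in A_1}|\cos(ta_u)|\le(1-\kappa)^{N/2}\quad(1/d\le|t|\le e^n),\qquad\sum_{u\in A_2}|a_u|\ge\kappa N/2.$$

Changing one sign at a time, the signed sums over $A_2$ come within $d/2$ of every point of $[-\kappa N/2,\kappa N/2]$. We claim that the signed sums over $A_1$ come within $\rho/2$ of every $y$ with $|y|\le d/2$.

Let $\theta(s)=\max(0,1-2|s|/\rho)$. Its Fourier transform $\hat\theta$ is nonnegative, has integral $2\pi$, and is at most $8/(\rho t^2)$. If $S$ is a sum over $A_1$ with uniform random signs, then
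$$2\pi\,\mathbb E\,\theta(S-y)=\int\hat\theta(t)\cos(ty)\prod_{u\in A_1}\cos(ta_u)\,dt.$$
The integrand is nonnegative for $|t|\le1/d$ and at least $\rho/4$ for $|t|\le1/n$. The range $|t|>1/d$ contributes at most $2\pi(1-\kappa)^{N/2}+16e^{-n}/\rho$ in absolute value. For small $c$ the integral is positive, which proves the claim.

Finally, $\mu_z$ has average $\mu$ and changes by $O(\ln n)$ when one bit of $z$ changes. So we can choose $z$ with $z_v=0$ and $\mu_z=\mu+O(\ln n)$. □

The next lemma is a finite, quantitative counterpart of the uniqueness of additive scales in conjoint measurement. Its proof adapts the method of standard sequences (Krantz et al., 1971).

**Lemma 3.3.** *For each $\eta>0$ there is $c_1>0$ such that w.h.p. the following holds. Let $g=\varphi\circ f$ with $\varphi:\mathbb R\to\mathbb R$ nondecreasing. Suppose that $v_1\ne v_2$ are active and that each $\Delta_{v_l}g$ is independent of some $\eta n$ active variables. Then there are $\beta\ge0$ and $a$ such that*
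$$|g(x)-\beta f(x)-a|\le\beta e^{-c_1n}\quad\text{whenever } |f(x)-\mu|\le c_1n.$$

*Proof.* Apply Lemma 3.2 to $v_l$ and the variables on which $\Delta_{v_l}g$ does not depend. On the resulting subcube, $h_l=\Delta_{v_l}f$ and $b_l=\Delta_{v_l}g$ are constant, and $h_l=O(\ln n)$. Thus $\varphi(t+h_l)=\varphi(t)+b_l$ for a set of $t$ meeting every interval of length $\rho$ in $[\mu-cn,\mu+cn]$.

Say that $(h,b)$ has *slack $R$ at $t$* if
$$\varphi(t+h-R)\le\varphi(t)+b\le\varphi(t+h+R).$$
By monotonicity, the pairs $\pm(h_l,b_l)$ have slack $\rho$ at every $t$ with $|t-\mu|\le3cn/4$. When pairs are added their slacks add, provided that the intermediate points stay in the range where the inequalities hold.

Let $Q=\lfloor\rho^{-1/6}\rfloor$. By the pigeonhole principle there are integers $n_1,n_2\in[-Q,Q]$, not both zero, such that $h=n_1h_1+n_2h_2$ lies in $[0,n/Q]$.

In a scope containing $v_1$, the form $h_1$ uses two entries that differ in $x_{v_1}$, and $h_2$ uses at most one of them. The same holds with the indices exchanged. Hence $h$ is a form, and it is one of $n^{O(1)}Q^2$ possible forms. By (3), w.h.p. all of these have absolute value at least $Q^{-3}$.

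Put $b=n_1b_1+n_2b_2$. The at most $2Q$ steps $\pm h_l$ making up $h$ can be arranged so that their partial sums are $O(\ln n)$. So $(h,b)$ has slack $2Q\rho$ whenever $|t-\mu|\le cn/2$. Since $h>2Q\rho$, we have $b\ge0$.

Set $\beta=b/h$, $t_0=\mu-cn/3$ and $R=2nQ^4\rho$. Repeating the step $(h,b)$ at most $nQ^3$ times gives
$$\varphi(t_0+jh-R)\le\varphi(t_0)+\beta jh\le\varphi(t_0+jh+R)$$
for all integers $j$ with $0\le jh\le2cn/3$. By monotonicity,
$$|\varphi(t)-\varphi(t_0)-\beta(t-t_0)|\le\beta(R+h)\qquad(|t-\mu|\le cn/4).$$
Both $R$ and $h$ are exponentially small. □

**Theorem 3.1.** *There are $\delta_0,c_0>0$ such that w.h.p., for every positive effective $\delta_0n$-network $q$, there are $\beta\ge0$ and $a$ with*
$$|\ln q(x)-\beta f(x)-a|\le\beta e^{-c_0n}\quad\text{for all }x.\tag{4}$$

*Proof.* Since $q$ is a function of $f$, the table of each inactive variable is constantly $1/2$. If $v_1,v_2$ are the last two active variables, each $\Delta_{v_l}\ln q$ therefore depends on at most $2\delta_0n+2$ variables. For small $\delta_0$, Lemma 3.3 applies with an $\eta$ that does not depend on $\delta_0$.

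Let $u=\ln q-\beta f-a$. By (1), we have $|u|\le\beta e^{-c_1n}$ outside a fraction $e^{-cn}$ of the cube. The Walsh expansion of $u$ has degree at most $\delta_0n+1$. For small $\delta_0$, its number of terms $N$ is at most $\frac12\min(e^{c_1n},e^{cn})$. By Cauchy–Schwarz and Parseval,
$$\|u\|_\infty^2\le N\,\mathbb E_xu^2\le\tfrac12\beta^2e^{-c_1n}+\tfrac12\|u\|_\infty^2.$$
This gives (4) with $c_0=c_1/2$. □

We call $\beta$ the *parameter* of $q$. By Lemma 3.2 the range of $f$ has length $\Theta(n)$, so $\Pi(q)=\Theta(\beta n)$.

### 3.3 Conditional Dependence in Boltzmann Distributions

For a set $F$ of variables, let $Z_F(x)$ be the average of $e^{\beta f}$ over all assignments to $F$, with the other variables as in $x$. For distinct $i,j\notin F$, define
$$\Lambda(F,i,j;\beta)=\Delta_i\Delta_j\ln Z_F(0).$$
The function $\ln Z_F$ splits into one term for each component of $G[F]$ and one for each scope disjoint from $F$. So $\Lambda$ is unchanged if we keep only the components adjacent to both $i$ and $j$. It can also be computed using only the scopes that meet $F\cup\{i\}$.

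Suppose that a network $q$ satisfies (4), that $F$ is the set of successors of $i$, and that $j$ is a predecessor of $i$ outside $Pa(i)$. After $F$ is summed out of $q$, the logarithm of the marginal is annihilated by $\Delta_i\Delta_j$. It also lies within $\beta e^{-c_0n}$ of $\ln Z_F+\mathrm{const}$. Therefore
$$|\Lambda(F,i,j;\beta)|\le4\beta e^{-c_0n}.\tag{5}$$

We have two tools for contradicting (5). The first is the cumulant expansion
$$\ln Z_F=\sum_{t\ge1}\lambda_t\beta^t,\qquad\lambda_t=\frac1{t!}\sum_{\tau_1,\dots,\tau_t}\operatorname{cum}(f_{\tau_1},\dots,f_{\tau_t}),\qquad|\lambda_t|\le2(2m)^t,\tag{6}$$
where cumulants are taken under uniform $x_F$. The bound is Cauchy's estimate, since $|Z_F-1|\le e^{1/2}-1$ for complex $|\beta|\le1/(2m)$. By independence, a cumulant vanishes unless its scopes are connected through shared variables in $F$.

The second tool works at every $\beta$. It is a quantitative faithfulness estimate, in the spirit of Meek (1995) and Uhler et al. (2013), which uses only the randomness along one path.

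**Lemma 3.4.** *Fix the scopes and an induced path from $i$ to $j$ with interior in $F$. Suppose that the degrees of its vertices sum to at most $V$. Choose a scope containing each edge of the path, and condition on all other local functions. Then, for every $\beta>0$,*
$$\mathbb E\,|\Lambda(F,i,j;\beta)|^{-1/4}\le(e^\beta/\beta)^{CV}.$$

*Proof.* Let $B=e^\beta/\beta\ge e$, and let the path have $\ell\le V$ edges. The chosen scopes are distinct because the path is induced. For each of their $N=2^k\ell$ entries $U$, put $w=e^{\beta U}$. These variables are independent, lie in $[1,e^\beta]$, and have densities at most $C/\beta$.

Write $\|P\|$ for the largest absolute coefficient of a polynomial $P$. If $P\neq0$ has degree at most two in each $w$, then
$$\mathbb E|P|^{-1/4}\le(CB)^N\|P\|^{-1/4}.\tag{7}$$
For $N=1$, factor $P=A(u_1w-t_1)(u_2w-t_2)$ over $\mathbb C$ with $\max(|u_l|,|t_l|)=1$, so that $|A|\ge\|P\|/2$. If $|u_l|\le e^{-\beta}/2$, then $|u_lw-t_l|\ge1/2$. Otherwise $\Pr\{|u_lw-t_l|\le y\}\le CBy$. In both cases $\mathbb E|u_lw-t_l|^{-1/2}\le CB$, and Cauchy–Schwarz gives (7).

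For general $N$, regard $P$ as a polynomial in the first $N-1$ variables. One of its coefficients is a polynomial of norm $\|P\|$ in the last variable, so (7) follows by induction.

Let $Z_{ab}$ be $Z_F$ with $x_i=a$, $x_j=b$ and the other fixed variables zero. Take $P=Z_{00}Z_{11}-Z_{01}Z_{10}$, and let $Y$ be the value of $Z_{00}$ when every $w$ is 1.

Evaluate $P$ at the point where $w=1$ if the entry gives equal values to the two ends of its edge, and $w=0$ otherwise. There $Z_{01}=Z_{10}=0$, while $Z_{00},Z_{11}\ge2^{-\ell}e^{-\beta V}Y$. Hence
$$\|P\|\ge3^{-N}4^{-\ell}e^{-2\beta V}Y^2.$$
At the actual values of $w$, each $Z_{ab}$ is at most $e^{2\beta V}Y$, so $|P|\le|\Lambda|e^{4\beta V}Y^2$. The lemma follows from (7) and $e^\beta\le B^2$. □

## 4 Space Complexity of Effective Distributions

### 4.1 The Factorized Distribution Algorithm

**Theorem 4.1.** *For every $\alpha>0$, w.h.p. the least width of a strictly effective factorized distribution is exactly $\omega(f)$.*

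*Proof.* A Boltzmann distribution attains width $\omega(f)$ (Mühlenbein et al., 1999). Suppose that a strictly effective $q$ has width $w<\omega(f)$. Fix the inactive variables to zero and remove them from the bags.

Since $G$ has an independent set of linear size, the number of active variables exceeds $\omega(f)$ by at least $\eta n$, for a constant $\eta>0$. If $q$ had a zero, some bag function would vanish. Then $q$ would vanish at two solutions of different fitness, which strictness forbids. So $g=\ln q$ is a sum of functions of the bags.

Let $H$ be the graph in which every bag is a clique. It has treewidth at most $w$, so it has two vertices of degree at most $w$. These satisfy the hypothesis of Lemma 3.3, and strictness gives $\beta>0$.

Choose $x$ with $f(x)=\mu+O(\ln n)$. For every edge $uv$ of $G$,
$$|\Delta_u\Delta_vg(x)|\ge\beta\big(|\Delta_u\Delta_vf(x)|-4e^{-c_1n}\big).$$
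By (3), w.h.p. the right side is positive for all $n^{O(1)}$ forms that can occur. Hence $u$ and $v$ share a bag. Thus $G\subseteq H$, contradicting $w<\omega(f)$. □

### 4.2 Small Effective Bayesian Networks

Say that $i$ *reaches* a predecessor $j$ *in $r$ steps* if they are joined by a path of at most $r$ edges whose interior consists of successors of $i$. With no limit on $r$, these $j$ form the Markov boundary in Lemma 4.1 of Gao and Culberson (2005). With a limit, they define the strong coloring numbers of Kierstead and Yang (2003). The next proof uses the admissibility method (Dvořák, 2013).

**Lemma 4.1.** *W.h.p., for every $1\le r\le c\ln n$, there is an ordering in which each variable reaches at most $C^r$ predecessors in $r$ steps.*

*Proof.* Put $t=\lceil s/(10kr)\rceil$. The expected number of subgraphs of the incidence graph with $s$ nodes and $s+t$ edges is at most
$$\binom{n+m}{s}\binom{s^2}{s+t}\Big(\frac kn\Big)^{s+t}\le\big(C_1^{\,r}s/n\big)^t$$
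for a constant $C_1$. For small $c$, the sum over $r\le c\ln n$ and $s\le s_r:=n/(2C_1^{\,r})$ is $o(1)$. So w.h.p. there is no such subgraph.

Call a vertex *heavy* if its ball of radius $r$ in $G$ has more than $A^r$ vertices. For a large constant $A$, the expected number of heavy vertices is at most $2^{-r}s_r/(5kr)$. The probability that there are more than $s_r/(5kr)$ is thus at most $2^{-r}$. For fixed $r$ it also tends to zero, by the convergence of the distribution of balls. So w.h.p. this happens for no $r$.

A *fan* from $v$ to $X$ is a family of $2k$ paths of length at most $r$, disjoint apart from $v$, and ending in $X\setminus\{v\}$. We claim that every nonempty set $X$ of heavy vertices has a member with no fan to $X$.

Otherwise choose a fan of induced paths for each member, and lift all the paths to the incidence graph. Their union has $s\le5kr|X|\le s_r$ nodes. Every node has degree at least two, and members of $X$ have degree at least three. The union therefore has at least $s+|X|/2\ge s+s/(10kr)$ edges, a contradiction.

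Order the heavy vertices by repeatedly placing last a vertex with no fan to those still unplaced. Put all other variables after them. A variable that is not heavy reaches at most $A^r$ predecessors.

For heavy $i$, take a tree of shortest paths, through successors of $i$, to the predecessors that it reaches in $r$ steps. A heavy inner node has fewer than $2k$ children, since otherwise it would have a fan to its own predecessors. The subtree at any other inner node has at most $A^r$ nodes. So the tree has at most $(2kA)^r$ leaves. □

**Theorem 4.2.** *For every $\alpha>0$ there are $K_0$ and $C$ such that w.h.p., for every $K_0\le K\le n$, some strictly effective $K$-network satisfies*
$$\exp(-Cn/\ln K)\le\Pi(q)\le1.$$
*In particular, $O(n)$ cells suffice for strict effectiveness.*

*Proof.* Let $r=\lfloor c\ln K\rfloor\ge1$, with $c$ so small that Lemma 4.1 applies and gives $C^r\le K$. Use its ordering, and put $\beta=6^{-n/r}$.

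Under the Boltzmann distribution $p\propto e^{\beta f}$, the log-odds of $x_i$ given its predecessors are $\Delta_i\ln Z_F$, where $F$ is the set of its successors. Define $q$ by using the log-odds $\sum_{t\le r}\beta^t\Delta_i\lambda_t$ instead. A contributing cumulant has at most $r$ scopes, connected through $F$, one of which contains $i$. It depends only on predecessors reached in $r$ steps. So $q$ is a $K$-network, and it does not depend on the inactive variables.

Changing the log-odds by $y$ changes either log-probability by at most $|y|$. By (6),
$$|\ln q-\ln p|\le8n(2m\beta)^{r+1}=8n(2m)^{r+1}6^{-n}\beta<5^{-n}\beta/4.$$
Distinct fitness values differ by at least $5^{-n}$, and equal values arise only from inactive variables. Hence $q$ is strictly effective, and $\Pi(q)=\Theta(\beta n)$. □

### 4.3 The Gap Between Weak and Strong Selection

Lemma 3.4 makes (5) unlikely for a fixed $\beta$. But the parameter of a network depends on $f$, and it might be tuned so that a dependency cancels. We therefore find two dependencies that the network omits. Canceling the first determines $\beta$ almost exactly, and the second still has unused randomness.

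We need a standard partition. In a connected graph, choose a maximal set of centers at pairwise distance more than $2s$. Assign each vertex to its nearest center, breaking ties by a fixed order. The resulting *$s$-cells* are connected and have radius at most $2s$, and each contains the ball of radius $s$ about its center.

**Lemma 4.2.** *Let $\alpha>\alpha_0$. For each small $\varepsilon>0$ there are $\delta,C_2>0$ such that w.h.p. the following holds for all $\ln n\le K\le\delta n$. For every $K$-network satisfying (4), there are two triples satisfying (5):*

1. *a triple $(F,i,j)$ with $|F|\le\varepsilon n$;*
2. *a triple $(F',i',j')$ with $F'\subseteq\Gamma$ and $|\Gamma\setminus F'|\le2\varepsilon n$.*

*In each triple, the two variables are joined by an induced path of at most $C_2K$ edges with interior in the set. No scope meets both the second path and $F\cup\{i\}$.*

*Proof.* Put $\varepsilon_1=\sigma(\varepsilon)/2$ and $\varepsilon'=\sigma(\varepsilon_1/2)/4$. By Lemma 3.1(a), choose $\varepsilon_2\le\varepsilon$ so that any $\varepsilon_2n+1$ vertices, together with their neighbors, number at most $\varepsilon'n$. Choose a constant $d\geq1$ so that at most $\sigma(\varepsilon_2)n/3$ vertices have more than $d$ neighbors. Put $\varepsilon_3=\varepsilon_2/d$.

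*The first triple.* Scan $\Gamma$ from the end of the ordering. Stop at the first vertex $i_0$ at which the scanned vertices induce a component $X$ with $|X|>\varepsilon_3n$. All vertices of $\partial X$ precede $i_0$, and every component of $X-i_0$ has at most $\varepsilon_3n$ vertices.

If $|X|\le\varepsilon_2n$, put $B=\partial X$. By (2), $|B|>\sigma(\varepsilon_3)n$. If $|X|>\varepsilon_2n$, then deleting $\partial X\cup\{i_0\}$ breaks $X$ into small components, so $|\partial X|+1>\sigma(\varepsilon_2)n$ by Lemma 3.1(b). In this case let $B$ consist of the vertices of $\partial X$ with at most $d$ neighbors. In both cases $|B|\ge\kappa n$ for a constant $\kappa>0$.

Partition $X$ into $s$-cells, with $s=\lceil2K/\kappa\rceil$. For small $\delta$ there are at most $n/s$ cells, so some cell is adjacent to more than $K$ vertices of $B$. Let $i$ be its earliest vertex, and let $j\in B\setminus Pa(i)$ be adjacent to the cell. A path of at most $4s+1$ edges joins them through the cell.

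Among the components induced by the successors of $i$, let $F$ be the union of those adjacent to both $i$ and $j$. Then (5) holds, and $F$ contains the interior of the path. Moreover, $F$ lies in the components of $X-i_0$ adjacent to $j$. So $|F|\le\varepsilon_2n$ in both cases.

*The second triple.* Let $U$ consist of $F\cup\{i\}$ and its neighbors, so that $|U|\le\varepsilon'n$. Let $S$ be the first $\lfloor\varepsilon_1n\rfloor$ vertices of $\Gamma$.

Apply ball growing (Awerbuch, 1985) to $\Gamma-S-U$. That is, repeatedly grow a ball in the remaining graph until its boundary is at most $\varepsilon'$ times its size, delete the boundary, and set the ball aside. This deletes a set $Y$ of at most $\varepsilon'n$ vertices and leaves components of radius $O(\ln n)$.

Since $|S\cup U\cup Y|\le\sigma(\varepsilon)n$, one such component $R$ contains all but $\varepsilon n$ vertices of $\Gamma$. It misses $S$, so (2) gives $|\partial R|>4\varepsilon'n$. Thus more than $2\varepsilon'n$ vertices of $S\setminus U$ are adjacent to $R$.

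Let $i'$ be the earliest vertex of $R$. If $\delta\le2\varepsilon'$, one of these adjacent vertices, $j'$, is not a parent of $i'$. Let $F'$ be the successors of $i'$ in $\Gamma$. A path of length $O(\ln n)$ joins $i'$ to $j'$ through $R$, and it avoids $U$. Finally, shorten both paths to induced paths. □

**Theorem 4.3.** *Let $\alpha>\alpha_0$. There are $\delta,c,C>0$ such that w.h.p. the following holds for all $\ln n\le K\le\delta n$, with $L=K\ln(en/K)$. Every effective $K$-network satisfies*
$$\Pi(q)\le Cn\,e^{-cn/L}\qquad\text{or}\qquad\mathbb E_qf\ge f^*-CL.$$
*If $q$ is positive, its parameter lies outside $[e^{-cn/L},cn/L]$.*

*Proof.* Suppose first that $q$ has a zero. Then it vanishes on a subcube fixing at most $K+1$ variables. By Lemma 3.1(a), this subcube contains a solution of fitness at least $f^*-CL$. Effectiveness makes $q$ vanish on all less fit solutions, and the second alternative holds.

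For positive networks, condition on the scopes and put $\xi=e^{-c_0n/2}$. Choose $\varepsilon$ so small that at most $\xi^{-1/200}$ triples meet one of the two size conditions of Lemma 4.2. Below we consider only triples that have a path as in that lemma. The degrees along such a path sum to $O(L)$.

Let $T=cn/L$ and $I=[e^{-T},T]$. Choose $c$ small, and then $\delta\le\delta_0$ small enough that $T\ge1$. On $I$ we have $e^\beta/\beta\le e^{2T}$, so the bound in Lemma 3.4 is at most $\xi^{-1/200}$. For each triple and each $\beta\in I$, it follows that
$$\Pr\{|\Lambda|\le y\}\le y^{1/4}\xi^{-1/200},\tag{8}$$
even conditionally on all local functions other than those chosen along its path.

*Step 1: the first triple leaves few choices for $\beta$.* Fix a triple $(F,i,j)$ of the first kind. By (8), the set $\{\beta\in I:|\Lambda|\le3\xi\}$ has expected measure at most $n(3\xi)^{1/4}\xi^{-1/200}$. By Markov's inequality and a union bound, w.h.p. its measure is at most $\xi^{1/8}$ for all such triples and all $K$.

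Compute $\Lambda$ from the scopes meeting $F\cup\{i\}$, and replace each exponential by its Taylor polynomial of degree $n^3$. Call the result $\tilde\Lambda$. The exponents lie in $[0,mn]$, so the relative errors are below $e^{-n^2}$. Hence $|\tilde\Lambda-\Lambda|\le\xi$ on $I$.

The set $\{\beta\in I:|\tilde\Lambda|\le2\xi\}$ is defined by two polynomial inequalities of degree $O(n^3)$. It is therefore a union of $O(n^3)$ closed intervals. Call their left endpoints the *candidates* of the triple. They depend only on the local functions whose scopes meet $F\cup\{i\}$. On the event above, every $\beta\in I$ with $|\Lambda|\le\xi$ is within $\xi^{1/8}$ of a candidate.

*Step 2: the second triple excludes every candidate.* Fix also a triple $(F',i',j')$ of the second kind, with a path whose scopes avoid $F\cup\{i\}$. Conditioning on all other local functions fixes the candidates. By (8), each candidate $\beta'$ satisfies
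$$\Pr\{|\Lambda(F',i',j';\beta')|\le3m\xi^{1/8}\}\le n^{O(1)}\xi^{1/32-1/200}.$$
There are at most $n^{O(1)}\xi^{-1/100}$ choices of $K$, the two triples and the candidate. So w.h.p. none of these events occurs.

Now suppose that a positive effective $K$-network has parameter $\beta\in I$. By (5), both triples from Lemma 4.2 have $|\Lambda|\le\xi$. Step 1 gives a candidate $\beta'$ with $|\beta-\beta'|\le\xi^{1/8}$. Since $|d\Lambda/d\beta|\le2m$, the second triple has $|\Lambda|\le3m\xi^{1/8}$ at $\beta'$. This contradicts Step 2.

If $\beta<e^{-T}$, the first alternative follows from $\Pi(q)=\Theta(\beta n)$. If $\beta>T$, compare $x$ with an optimum in (4) to get
$$\ln q(x)\le-\beta(f^*-f(x))+2\beta e^{-c_0n}.$$
Average this under $q$, whose entropy is at most $n\ln2$. We obtain $f^*-\mathbb E_qf\le(n\ln2)/T+1\le CL$. □

**Corollary 4.1.** *Let $\alpha>\alpha_0$ and $\varepsilon>0$. W.h.p., every effective Bayesian network with*
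$$\mu+\varepsilon n\le\mathbb E_qf\le f^*-\varepsilon n$$
*has $2^{\Omega(n)}$ table cells.*

*Proof.* Apply Theorem 4.3 with $K=\lfloor\delta'n\rfloor$. As $\delta'\to0$, both $L/n$ and $e^{-cn/L}$ tend to zero. For small $\delta'$, the second alternative gives $\mathbb E_qf>f^*-\varepsilon n$. In the first, (1) and $q(x)\le e^{\Pi(q)}2^{-n}$ give $q\{f>\mu+\varepsilon n/2\}=o(1)$, so $\mathbb E_qf<\mu+\varepsilon n$. □

By Lemma 3.2 we have $f^*-\mu=\Theta(n)$, so for small $\varepsilon$ the corollary covers almost the whole distance from the mean to the optimum. Both ends must be excluded: the uniform distributions on the cube and on the set of optima are effective 0-networks.

### 4.4 The Optimal Pressure of Small Networks

It remains to show that Theorem 4.2 cannot be improved. Strong coloring numbers grow exponentially in regular graphs of large girth and degree at least seven (Grohe et al., 2016). We need the analogous fact for $G$.

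**Lemma 4.3.** *Let $\alpha>\alpha_0$. There are $c,C>0$ such that w.h.p. the following holds for all $2\le K\le n^c$, with $r=\lceil C\ln K\rceil$. In every ordering, some variable $i$ reaches more than $K$ predecessors in $r$ steps, and the incidence graph has no cycle within distance $2r+2$ of $i$.*

*Proof.* Delete from $\Gamma$ every vertex whose ball of radius $c'\ln n$ in the incidence graph has a cycle or more than $\sqrt n$ nodes. For small $c'$, w.h.p. this deletes $o(n)$ vertices.

Fix a small $\varepsilon$ and put $\eta=\sigma(\varepsilon)/2$. While the remaining graph has a nonempty set $X$ with $|X|\le\sqrt n$ and $|\partial X|\le\eta|X|$, delete $\partial X$ and set $X$ aside. In total at most $(\eta+o(1))n$ vertices are deleted, so by Lemma 3.1(b) the process cannot exhaust $\Gamma$. Let $H$ be a component of what remains. In $H$, every nonempty set $X$ of at most $\sqrt n$ vertices has more than $\eta|X|$ neighbors outside it.

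Partition $H$ into $s$-cells, where $s=O(\ln K)$ satisfies $\eta(1+\eta)^s\ge kK$. Choose $C$ with $r\ge8s+1$, and then $c$ so that $2r+2\le c'\ln n$. Each cell has between $(1+\eta)^s$ and $\sqrt n$ vertices, hence more than $kK$ neighbors. As there are no short cycles, at most one scope meets any two given cells. So each cell is adjacent to more than $K$ other cells.

Choose the cell whose earliest vertex $i$ comes latest. For each adjacent cell, walk from $i$ through its own cell into that cell, continue toward that cell's earliest vertex, and stop at the first predecessor of $i$. These paths have at most $8s+1$ edges and end in different cells. □

**Theorem 4.4.** *Let $\alpha>\alpha_0$. There are $K_0,c>0$ such that w.h.p., uniformly for $K_0\le K\le n^c$,*
$$\sup\{\Pi(q):\ q\text{ is an effective }K\text{-network with }\Pi(q)\le n\}=\exp(-\Theta(n/\ln K)).$$
*The same holds for strictly effective networks.*

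*Proof.* Theorem 4.2 gives the lower bound. For the upper bound, $\Pi(q)\le n$ implies that $q$ is positive with parameter $\beta=O(1)$. We may assume $c\le1/3$. Regarding $q$ as an $\lceil n^{1/3}\rceil$-network, Theorem 4.3 gives $\beta\le e^{-\sqrt n}$.

By Lemma 4.3 there is an induced path $i=v_0,\dots,v_\ell=j$, with $\ell=O(\ln K)$, from a variable $i$ to a predecessor $j\notin Pa(i)$. Its interior lies in the set $F$ of successors of $i$. Let $\tau_1,\dots,\tau_\ell$ be its scopes.

Since there is no cycle near $i$, these scopes overlap only in $v_1,\dots,v_{\ell-1}$, and no other family of at most $\ell$ scopes connects $i$ to $j$. So in (6) we have $\Delta_i\Delta_j\lambda_t=0$ for $t<\ell$, and
$$\Delta_i\Delta_j\lambda_\ell=\Delta_i\Delta_j\operatorname{cum}(f_{\tau_1},\dots,f_{\tau_\ell})=\pm4\prod_{a=1}^{\ell}J_a.$$
Here $J_a$ is the Walsh coefficient of $f_{\tau_a}$ on $\{v_{a-1},v_a\}$, after its other variables are averaged if they lie in $F$ and set to zero otherwise.

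To check the last equality, expand each local function in Walsh characters of its variables in $F$. A cumulant of characters vanishes by symmetry if some variable occurs exactly once. It vanishes by independence if some interior $v_a$ does not occur. The one remaining cumulant equals 1.

Each $2^kJ_a$ is one of $O(n)$ forms, so by (3), w.h.p. all $|J_a|\ge n^{-2}$. Using $\beta\le e^{-\sqrt n}$ and $\ell=O(\ln n)$, we get
$$|\Lambda(F,i,j;\beta)|\ge4(\beta/n^2)^\ell-16(2m\beta)^{\ell+1}\ge(\beta/n^2)^\ell.$$
Comparison with (5) gives $\beta^\ell\le e^{-c_0n/2}$. Hence $\Pi(q)=O(\beta n)\le\exp(-\Omega(n/\ln K))$. □

In particular, in any polynomial amount of space $n^{C}$ with $C>1$, the best pressure in this regime is $\exp(-\Theta(n/\ln\ln n))$.

## 5 Conclusions

We have studied the space needed to make fitter solutions more probable on random additive functions. The two schemes that have equal complexity in the analysis of Gao and Culberson behave differently under this requirement. FDA needs the full treewidth, while a Bayesian network needs only linearly many cells. The saving does not help a gradual search. If the interaction graph has a giant component, a sequence of effective networks of subexponential size that approaches the optimum must cross almost the whole distance from the mean in a single step.

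These results concern models that are stored as tables and order all solutions correctly. They are not lower bounds on the running time of practical EDAs. They show that a compact network making gradual progress must misrank some solutions, whichever selection scheme is used.

Several questions remain. We have not determined the optimal pressure for $n^c<K\le\delta n$, nor whether the distance $O(K\ln(en/K))$ from the optimum in Theorem 4.3 is best possible. Our proofs need continuously distributed entries, so they do not cover problems such as MAX-SAT. It would also be useful to know how many pairs of solutions a small network of intermediate fitness must misrank.
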